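\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ybad}{\mathcal{Y}_{\mathrm{bad}}}
\newcommand{\ystar}{y_\star}
\newcommand{\ymed}{y_{\mathrm{med}}}
\newcommand{\rG}{r_{\mathrm{G}}}
\newcommand{\rP}{r_{\mathrm{P}}}
\newcommand{\rbad}{r_{\mathrm{bad}}}
\newcommand{\VG}{V_{\mathrm{G}}}
\newcommand{\VP}{V_{\mathrm{P}}}
\newcommand{\tstar}{t_\star}
\newcommand{\tnomed}{t_\star^{\mathrm{no\text{-}med}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Why Mediocre Outputs Stall Policy Gradient:\\
A Short Proof That Reward Errors Can Be Beneficial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
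Policy gradient can learn faster from an incorrect reward than from the correct one.
Shang, Strauss, Wei, Arora, and Razin proved this for softmax policies.
In their setting, if the optimal output has initial probability $p$, a mediocre output delays learning for time $\Omega(p^{-14/13})$, whereas time $O(p^{-1})$ suffices once its reward is lowered.
Existing arguments for such a delay show that the policy concentrates on the mediocre output and then bound the time it spends there.
In this work, we give a short, self-contained proof that needs neither stage.
After a change of variables, training time is the integral of the softmax normalizer, and conservation of the sum of logits bounds the normalizer from below by a linear function.
This yields an explicit $\Omega(p^{-2})$ bound under weaker assumptions and recovers the original theorem with all of its constants.
As an application, the same identities determine the order of the delay.
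\end{abstract}

\section{Introduction}
\label{sec:intro}

The reward used in reinforcement learning is often a \emph{proxy} for a \emph{ground truth} reward that cannot be computed.
It is natural to expect any disagreement between the two to hurt.
The main theorem of Shang et al.~\cite{shang} shows otherwise.
When a mediocre output is initially much more likely than the optimal one, policy gradient on the ground truth reward stalls, and a proxy that wrongly penalizes the mediocre output reaches high ground truth reward sooner, by an arbitrarily large margin.

Although the phenomenon is easy to describe, its proof in \cite[Appendix B.4]{shang} is long.
It establishes monotonicity of output probabilities over two successive time intervals, compares two differential inequalities to show that the policy concentrates, and converts concentration into a delay through gradient norm and Lipschitz estimates.
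Wang et al.~\cite{wang} later obtained a stronger asymptotic lower bound in discrete time, using the fact that the sum of logits is conserved.
Their outline likewise has a concentration stage followed by an estimate of the time spent near the mediocre output.

In this work, we show that both stages can be dropped (Section~\ref{sec:main}).
We follow the exponentials of the negated logits and run the clock at a speed inversely proportional to the softmax normalizer.
Each new variable then moves at a rate proportional to the advantage of its output, so the obvious bounds on advantages become linear bounds on the trajectory.
Two short steps remain.
The rescaled time needed to reach the mediocre reward is at least of order $1/p$, and the normalizer grows at least linearly in rescaled time.
Hence, the training time is at least of order $1/p^2$.

The complete proof, including the comparison with the constants of \cite{shang}, is in Appendices~\ref{app:dynamics}--\ref{app:constants} and uses only elementary calculus.
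As an application that is not needed for this proof, Section~\ref{sec:order} shows that the exponent found by Wang et al.\ is tight for gradient flow.

\section{Preliminaries}
\label{sec:prelim}

We work throughout in the setting of \cite[Theorem 2]{shang}.

\paragraph{Policy parameterization.}
The outputs form a finite set $\Y$ and have orthonormal features $\phi(y)\in\mathbb{R}^D$.
Parameters $\theta\in\mathbb{R}^D$ define the policy $\pi_\theta(y)\propto\exp\ip{\phi(y)}{\theta}$.
For a reward $r:\Y\to[-1,1]$, let $V(\theta):=\sum_y\pi_\theta(y)r(y)$.
Differentiating the softmax gives
\begin{equation}
\label{eq:gradient}
\nabla V(\theta)=\sum\nolimits_{y\in\Y}\pi_\theta(y)\bigl(r(y)-V(\theta)\bigr)\phi(y).
\end{equation}

\paragraph{Optimization.}
Training follows the gradient flow $\frac{d}{dt}\theta_t=\nabla V(\theta_t)$, which exists for all $t\ge0$ because $\nabla V$ is smooth and bounded.
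We write $\pi_t:=\pi_{\theta_t}$ and call $A_t(y):=r(y)-V(\theta_t)$ the \emph{advantage} of $y$.
Since $\frac{d}{dt}V(\theta_t)=\|\nabla V(\theta_t)\|^2$, every advantage is non-increasing in $t$.

\paragraph{Ground truth and proxy rewards.}
Let $\Y=\{\ystar,\ymed\}\cup\Ybad$.
The ground truth reward $\rG$ takes a single value $\rbad$ on the non-empty set $\Ybad$, and its gaps are
\[
\Delta_1:=\rG(\ystar)-\rG(\ymed)>0,\qquad
\Delta_2:=\rG(\ymed)-\rbad>0,\qquad
\Delta:=\Delta_1+\Delta_2 .
\]
The proxy $\rP$ is obtained from $\rG$ by lowering the reward of $\ymed$ to $\rbad$.
The corresponding objectives are $\VG$ and $\VP$.
Both flows start from the same $\theta_0$, and we abbreviate
\[
p:=\pi_0(\ystar),\qquad m:=\pi_0(\ymed),\qquad b:=\pi_0(\Ybad).
\]
Given $\epsilon\in(0,\Delta_1)$, consider the first time at which $\VG(\theta_t)\ge\rG(\ystar)-\epsilon$, taken to be infinite if there is none.
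It is denoted by $\tstar$ for the flow that maximizes $\VG$, and by $\tnomed$ for the flow that maximizes $\VP$.

\section{Beneficial Reward Errors via a Change of Time}
\label{sec:main}

Section~\ref{sec:dynamics} introduces the change of variables, and Section~\ref{sec:separation} uses it to separate $\tstar$ from $\tnomed$.

\subsection{Dynamics in Rescaled Time}
\label{sec:dynamics}

The logit of $y$ moves at rate $\pi_t(y)A_t(y)$.
The advantage is easy to bound, but the probability depends on all of the logits.
To remove it, define
\[
u_y(t):=e^{-\ip{\phi(y)}{\theta_t-\theta_0}},\qquad
Z(t):=\sum_{y\in\Y}\frac{\pi_0(y)}{u_y(t)},\qquad
s(t):=\int_0^t\frac{dt'}{Z(t')} .
\]
Here $u_y(0)=1$, and $Z$ is the softmax normalizer divided by its initial value.
The \emph{rescaled time} $s$ is strictly increasing, so we may use it as the independent variable, with $dt/ds=Z$.

\begin{proposition}[Proof in Appendix~\ref{app:dynamics}]
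\label{prop:dynamics}
For any reward $r$, the following identities hold along the gradient flow:
\[
\text{\emph{(i)}}\ \ \pi_t(y)=\frac{\pi_0(y)}{u_yZ},\qquad
\text{\emph{(ii)}}\ \ \frac{du_y}{ds}=-\pi_0(y)A_t(y),\qquad
\text{\emph{(iii)}}\ \ \prod_{y\in\Y}u_y=1 .
\]
\end{proposition}

The point of (ii) is that the \emph{initial} probability has replaced the current one.
Identity (iii) is the well-known conservation of the sum of logits.

\subsection{Lowering the Mediocre Reward Accelerates Learning}
\label{sec:separation}

Theorem~\ref{thm:main} replaces the numerical assumptions of \cite{shang} by the single condition $2\Delta_1p\le\Delta_2b$.
Up to the factor of two, this says that the initial expected reward is below $\rG(\ymed)$.
The original statement, reproduced as Theorem~\ref{thm:original} in Appendix~\ref{app:statement}, follows by substitution.

\begin{theorem}
\label{thm:main}
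Suppose that $2\Delta_1p\le\Delta_2b$, and let $\epsilon\in(0,\Delta_1)$.
\begin{itemize}
\item \textbf{Case I (ground truth reward).} When $\VG$ is maximized,
\[
\tstar\ge\frac{3m^2\Delta_2b}{128\,\Delta^2}\cdot p^{-2}.
\]
\item \textbf{Case II (proxy reward).} When $\VP$ is maximized,
\[
\tnomed\le\frac{\Delta}{\epsilon^2}\cdot p^{-1},
\]
and $\pi_t(\ystar)\ge1-\epsilon/\Delta$ for all $t\ge\Delta/(\epsilon^2p)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:main})]
Under $\rG$, identity (ii) shows that $u_{\ystar}$ decreases at rate at most $\Delta p$ in rescaled time, while $u_y$ grows linearly for each $y\in\Ybad$.
By (i), $\ystar$ therefore cannot offset $\Ybad$ in the expected reward before $s$ is of order $1/p$.
Meanwhile, (iii) forces $1/u_{\ymed}$, and with it $Z$, to grow at least linearly.
Thus $t=\int Z\,ds$ is at least of order $1/p^2$.
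Under $\rP$, every output other than $\ystar$ has $u_y\ge1$, which keeps $Z$ bounded until the target is reached.
\end{proof}

\section{Application: How Long Does the Stall Last?}
\label{sec:order}

The proof of Case I bounds $Z$ by a product with one linear factor for each output in $\Ybad$, and keeps only the term of degree one.
Keeping the term of highest degree instead gives the gradient flow counterpart of the lower bound of Wang et al.~\cite{wang}.
Proposition~\ref{prop:dynamics} also supplies a matching upper bound.

\begin{proposition}[Proof in Appendix~\ref{app:order}]
\label{prop:order}
Fix $\rG$, $\epsilon\in(0,\Delta_1)$, and the ratios between the initial probabilities of outputs other than $\ystar$.
Then $\tstar=\Theta\bigl(p^{-(|\Y|-1)}\bigr)$ as $p\to0$.
\end{proposition}

In particular, the exponent in Case I of Theorem~\ref{thm:main} is optimal when there are three outputs.

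\section{Related Work}
\label{sec:related}

\paragraph{Attraction to suboptimal outputs.}
The convergence rate of softmax policy gradient proved in \cite{mei-global} depends on the smallest probability that the optimal output receives during training.
Mei et al.~\cite{mei-gravity} showed that leaving the neighborhood of a suboptimal deterministic policy is slow, and Mei and Osband~\cite{mei-osband} examined how outputs with negative advantage reinforce this trap.
The theorem reproved here, and its interpretation in terms of beneficial reward errors, are due to Shang et al.~\cite{shang}.
Our Case II is a variant of their argument and rests on the same observation, that only $\ystar$ has positive advantage under the proxy.
The main simplification is in Case I.

The closest work to our Case I is that of Wang et al.~\cite[Section 3.3]{wang}, who prove an $\Omega(p^{-(|\Y|-1)})$ lower bound for gradient ascent.
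That exponent, and the use of logit conservation to obtain it, belong to them.
Their theorem covers discrete steps and unequal low rewards, which ours does not.
On the other hand, it is stated for $\epsilon<\Delta_1/2$ and $p\to0$, with unspecified constants that may depend on $|\Y|$ and on the initial probability ratios, so as stated it does not give Theorem~\ref{thm:original}.
According to their proof outline, on which our comparison is based, probability ratio identities and logit conservation drive the optimal output to probability $O(p^{|\Y|-1})$ while the policy concentrates, and the time spent in that region is then controlled.
Here, training time is bounded by one integral, without locating such a region or estimating how small $\pi_t(\ystar)$ becomes.

\paragraph{Conservation laws and reparameterizations.}
The individual tools are standard, and we claim no novelty for them.
Conservation of the sum of logits appears, for example, in \cite{klein}.
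Reciprocals are used to integrate policy gradient dynamics in \cite{walton} and in \cite{shang}.
Absorbing a coordinate-wise factor of the velocity into a change of variables is the idea behind the correspondence between reparameterized gradient flow and mirror flow \cite{amid,li}.
A different state-dependent clock is used by Lattimore~\cite{lattimore} in a lower bound for a diffusion model of policy gradient.
Our contribution is to combine these tools into a direct proof with explicit constants.

\section{Conclusion}
\label{sec:conclusion}

We derived the main theorem of \cite{shang} from three identities and the monotonicity of the expected reward.
The proof also explains why the reward error helps.
Under either reward, a rescaled time of $O(1/p)$ suffices to learn the optimal output.
Under the ground truth reward, the logit lost by the bad outputs passes to the mediocre one and inflates the normalizer, so each unit of rescaled time costs more training time.
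The proxy prevents this transfer.

\subsection{Limitations and Future Work}

Like the theorem it proves, our argument concerns orthonormal features and exact gradient flow.
It does not cover the additional results in \cite[Appendix A.1]{shang} on non-orthogonal features, for which identity (ii) acquires cross terms.
Finding an equally short treatment of that case, or of sampled gradients, is a natural next step.

\begin{thebibliography}{10}
\small

\bibitem{amid}
E.~Amid and M.~K.~Warmuth.
Reparameterizing mirror descent as gradient descent.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{klein}
S.~Klein, S.~Weissmann, and L.~D\"oring.
Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods.
arXiv:2310.02671, 2023.

\bibitem{lattimore}
T.~Lattimore.
A diffusion analysis of policy gradient for stochastic bandits.
arXiv:2603.10219, 2026.

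\bibitem{li}
Z.~Li, T.~Wang, J.~D.~Lee, and S.~Arora.
Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{mei-osband}
J.~Mei and I.~Osband.
Delightful gradients accelerate corner escape.
arXiv:2605.11908, 2026.

\bibitem{mei-gravity}
J.~Mei, C.~Xiao, B.~Dai, L.~Li, C.~Szepesv\'ari, and D.~Schuurmans.
Escaping the gravitational pull of softmax.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{mei-global}
J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans.
On the global convergence rates of softmax policy gradient methods.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{shang}
S.~Shang, H.~Strauss, S.~Wei, S.~Arora, and N.~Razin.
When errors can be beneficial: A categorization of imperfect rewards for policy gradient.
arXiv:2604.25872, 2026.

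\bibitem{walton}
N.~Walton.
A short note on soft-max and policy gradients in bandits problems.
arXiv:2007.10297, 2020.

\bibitem{wang}
Z.~Wang, Y.~Chen, Y.~Li, and B.~Ding.
Fine-tuning on self-generated and reward-weighted data: Learning dynamics, convergence rates, and benefits of off-policyness.
arXiv:2609.36945, 2026.

\end{thebibliography}

\appendix

\section{Detailed Theorem Statement}
\label{app:statement}

This appendix records the main theorem of \cite{shang} in the notation of Section~\ref{sec:prelim}.
It is Theorem~2 of that paper, and Theorem~1 there is its abridgement.

\begin{assumption}[Rewards]
\label{as:reward}
The reward $\rG$ has the three-level form of Section~\ref{sec:prelim}, with $\rG(\ymed)>0\ge\rbad$.
\end{assumption}

\begin{assumption}[Initialization]
\label{as:init}
With $M:=\min\{1,\,0.05\,\rG(\ymed)^{2/7}/\Delta\}$,
\begin{gather*}
p<M\cdot\min\Bigl\{0.01,\ \Bigl(\frac{21}{1100\,\Delta}\Bigr)^{7/3},\ \Delta_2^2\Bigr\}^{13/14},\\
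\max\Bigl\{\frac{2p^{7/13}}{\Delta_2M^{7/13}},\ 0.05\,\rG(\ymed)\Bigr\}\le b\le0.1\,\rG(\ymed).
\end{gather*}
\end{assumption}

\begin{theorem}[Shang et al.~\cite{shang}]
\label{thm:original}
Let Assumptions~\ref{as:reward} and~\ref{as:init} hold, and let $\epsilon\in(0,\Delta_1)$.
\begin{itemize}
\item \textbf{Case I (ground truth reward).} When $\VG$ is maximized,
\begin{equation}
\label{eq:original-lower}
\tstar\ge\frac{2\sqrt2\,M^{14/13}\Delta_1\rG(\ymed)\bigl(1-e^{-\sqrt2(\Delta_1-\epsilon)}\bigr)}{\Delta\,(1+8\Delta_1)}\cdot p^{-14/13}.
\end{equation}
\item \textbf{Case II (proxy reward).} When $\VP$ is maximized,
\begin{equation}
\label{eq:original-upper}
\tnomed\le\frac{(\rG(\ystar)+1)^2}{\epsilon^2\bigl(\rP(\ystar)-\VP(\theta_0)\bigr)}\cdot p^{-1},
\end{equation}
and $\pi_t(\ystar)\ge1-\epsilon/\Delta$ whenever $t$ is at least the right-hand side of \eqref{eq:original-upper}.
\end{itemize}
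Consequently, for fixed rewards and $\epsilon$, the gap $\tstar-\tnomed$ exceeds any prescribed $T\ge0$ once $p$ is small enough.
\end{theorem}

\section{Deferred Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:dynamics}}
\label{app:dynamics}

The numbers $\pi_0(y)/u_y$ are proportional to $\exp\ip{\phi(y)}{\theta_t}$ and sum to $Z$, which is (i).
By \eqref{eq:gradient} and orthonormality,
\[
\frac{d}{dt}\ln u_y=-\pi_t(y)A_t(y).
\]
Multiplying by $u_yZ$ and using (i) gives (ii).
Summing over $y$ gives $\frac{d}{dt}\ln\prod_yu_y=0$, and hence (iii).
\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsubsection{Proof of Case I}

The advantage
\[
A_t(\ymed)=\Delta_2\,\pi_t(\Ybad)-\Delta_1\,\pi_t(\ystar)
\]
is positive at $t=0$.
Let $\tau$ be the first time at which it vanishes.
Since $\epsilon<\Delta_1$, we have $\tstar\ge\tau$, and we may assume that $\tau$ is finite.
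On $[0,\tau]$,
\[
\rbad+m\Delta_2\le\VG(\theta_0)\le\VG(\theta_t)\le\rbad+\Delta_2 .
\]
Thus $A_t(\ystar)\le\Delta$, and $m\Delta_2\le-A_t(y)\le\Delta_2$ for $y\in\Ybad$.
Integrating (ii) and using $\pi_0(y)\le b$, we get on this interval
\begin{equation}
\label{eq:linear}
u_{\ystar}\ge1-\Delta ps,
\qquad
1+m\Delta_2\pi_0(y)s\le u_y\le1+\Delta_2bs\quad(y\in\Ybad).
\end{equation}

\paragraph{Step 1: the rescaled time is long.}
At time $\tau$, the equation $A_\tau(\ymed)=0$, identity (i), and \eqref{eq:linear} give
\[
\frac{\Delta_1p}{u_{\ystar}}=\Delta_2\sum_{y\in\Ybad}\frac{\pi_0(y)}{u_y}\ge\frac{\Delta_2b}{1+\Delta_2bs}.
\]
Therefore, at that time,
\[
1-\Delta ps\le u_{\ystar}\le\frac{\Delta_1p}{\Delta_2b}+\Delta_1ps\le\frac12+\Delta ps ,
\]
and so $s(\tau)\ge S:=1/(4\Delta p)$.

\paragraph{Step 2: the normalizer is large.}
For $0\le s\le S$, the bounds \eqref{eq:linear} apply by Step~1, and $u_{\ystar}\ge3/4$.
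By (iii),
\begin{equation}
\label{eq:normalizer}
Z\ge\frac{m}{u_{\ymed}}
=m\,u_{\ystar}\prod_{y\in\Ybad}u_y
\ge\frac{3m}{4}\prod_{y\in\Ybad}\bigl(1+m\Delta_2\pi_0(y)s\bigr)
\ge\frac34\,m^2\Delta_2b\,s .
\end{equation}
Since $dt/ds=Z$, we conclude that
\[
\tstar\ge\tau\ge\int_0^SZ\,ds\ge\frac38\,m^2\Delta_2b\,S^2=\frac{3m^2\Delta_2b}{128\,\Delta^2p^2}.
\]

\subsubsection{Proof of Case II}

Under $\rP$, each $y\ne\ystar$ has minimal reward, so $A_t(y)\le0$ and $u_y\ge1$ by (ii).
Identity (i) then gives
\[
0<A_t(\ystar)=\Delta\bigl(1-\pi_t(\ystar)\bigr)=\frac{\Delta}{Z}\sum_{y\ne\ystar}\frac{\pi_0(y)}{u_y}\le\frac{\Delta}{Z}.
\]
Hence $\frac{d}{dt}u_{\ystar}=-pA_t(\ystar)/Z\le-pA_t(\ystar)^2/\Delta$.
Because $A_t(\ystar)$ is positive and non-increasing,
\[
0<u_{\ystar}(t)\le1-p\,t\,A_t(\ystar)^2/\Delta .
\]
Thus $A_t(\ystar)\le\epsilon$ for all $t\ge\Delta/(\epsilon^2p)$.
At such times $\pi_t(\ystar)\ge1-\epsilon/\Delta$ and, as $\rG\ge\rP$, also $\VG(\theta_t)\ge\VP(\theta_t)\ge\rG(\ystar)-\epsilon$.
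\qed

\subsection{Proof of Theorem~\ref{thm:original}}
\label{app:constants}

Let $q:=p/M$.
Assumption~\ref{as:init} and $\rG(\ymed)\le1$ give $p\le q<0.1$ and $b\le0.1$, as well as
\[
m\ge0.8,\qquad \Delta p\le q/20,\qquad \Delta_2b\ge2q^{7/13}.
\]
In particular $2\Delta_1p\le q\le\Delta_2b$, so Theorem~\ref{thm:main} applies and yields
\[
\tstar\ge\frac{3\cdot0.8^2\cdot2q^{7/13}}{128\,(q/20)^2}=12\,q^{-19/13}\ge q^{-14/13}.
\]
This implies \eqref{eq:original-lower}, whose right-hand side is $q^{-14/13}$ multiplied by the three factors
\[
\frac{2\sqrt2\,\Delta_1}{1+8\Delta_1},\qquad
\frac{\rG(\ymed)}{\Delta},\qquad
1-e^{-\sqrt2(\Delta_1-\epsilon)},
\]
each of which lies in $(0,1)$, the second by Assumption~\ref{as:reward}.

Next, $\rG(\ystar)+1\ge\Delta$ and $0<\rP(\ystar)-\VP(\theta_0)\le\Delta$.
The right-hand side of \eqref{eq:original-upper} is therefore at least $\Delta/(\epsilon^2p)$, and both claims of Case II follow from Theorem~\ref{thm:main}.
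Finally,
\[
\tstar-\tnomed\ge(M/p)^{14/13}-\Delta/(\epsilon^2p),
\]
which tends to infinity as $p\to0$.
\qed

\subsection{Proof of Proposition~\ref{prop:order}}
\label{app:order}

Let $n:=|\Y|$.
As $p\to0$, all other initial probabilities stay bounded away from zero, so eventually $2\Delta_1p\le\Delta_2b$.
The product in \eqref{eq:normalizer} then gives $Z\ge c\,s^{n-2}$ on $[0,S]$, with $c>0$ independent of $p$.
Integrating, $\tstar\ge c\,S^{n-1}/(n-1)=\Omega(p^{-(n-1)})$.

For the upper bound, take any $t<\tstar$.
Up to time $t$ the advantage of $\ystar$ exceeds $\epsilon$, so (ii) gives $0<u_{\ystar}\le1-\epsilon ps$, and in particular $s<1/(\epsilon p)$.
Since advantages are at least $-2$, it also gives $u_y\le1+2s$ for every $y$.
By (iii) and $u_{\ystar}\le1$, we get $1/u_y\le(1+2s)^{n-2}$ for each $y\ne\ystar$.
Hence, by (i),
\[
\epsilon<A_t(\ystar)\le2\bigl(1-\pi_t(\ystar)\bigr)\le\frac{2(1+2s)^{n-2}}{Z}.
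\]
It follows that
\[
t=\int_0^{s(t)}Z\,ds
\le\frac2\epsilon\int_0^{1/(\epsilon p)}(1+2s)^{n-2}\,ds
\le\frac1\epsilon\Bigl(1+\frac{2}{\epsilon p}\Bigr)^{n-1}.
\]
As $t<\tstar$ was arbitrary, $\tstar$ obeys the same bound, which is $O(p^{-(n-1)})$.
\qed

\end{document}
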